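\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\der}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{\LARGE\bf Lag Consensus under Relative Perception Noise of Any Intensity:\\
An Order-Optimal Sampling Law for Model-Based Digital Twins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast digital twins must sample in order to bring second-order Lipschitz agents in $\R^n$ to mean-square lag consensus. Each perception carries Brownian noise whose intensity is unknown but at most $\sigma$ times the size of the relative state, and all inputs fail together from time to time. Linear local protocols can fail as soon as $\Lambda\sigma^2>1$, where $\Lambda$ is the Lipschitz rate divided by the guaranteed fraction of active time. We show that nonlinear protocols have no such threshold when each twin knows the agent model and its own agent's state, and input amplitudes are unconstrained. On every digraph with a leader-rooted spanning tree, a probing protocol converges exponentially at a sampling rate of order $\Lambda\max\{1,\Lambda\sigma^2\}^n$, provided that each active interval holds two samples. Conversely, for strong noise and a fixed number of pinned agents, every protocol needs a rate of order $\Lambda(\Lambda\sigma^2)^n$ in the worst case over the dynamics and the noise.
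\end{abstract}

\section{Introduction}
In a multi-agent cyber-physical system (CPS), each physical twin (PT) is steered by a digital twin (DT), which holds a model of the agent and receives noisy samples of its neighbors' states. A basic coordination task is lag consensus, in which every follower reproduces the leader's motion after a prescribed delay \cite{WangMa,WangPin}. Zhang, Lizzio, Ma and Nagahara \cite{ZLMN} recently posed the problem of achieving it for second-order agents when the perception noise is proportional to the relative state and the inputs fail intermittently. They gave sufficient conditions for a linear protocol. These require a pinned Laplacian with positive definite symmetric part, sufficiently weak noise, and sufficiently short failures.

Restrictions on the noise run through this subject. For integrators with relative-state-dependent noise, mean-square consensus needs a gain that is small compared with the inverse noise power \cite{NiLi,LWZ,ZLZ}. Unstable agents, however, need a large gain. The conflict produces a noise threshold, as in the uncertainty threshold principle \cite{AKG}. It is natural to ask whether the threshold belongs to the problem or only to linear protocols.

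The closest work on this question is that of Ding, Peres, Ranade and Zhai \cite{DPRZ}. For a scalar discrete-time plant with multiplicative observation noise of known law, they found the exact linear threshold. They also gave a nonlinear controller that slightly exceeds it, and showed that no controller works when the plant is unstable enough. Their bounds for nonlinear controllers do not match. More recent papers study sampled feedback under control-dependent noise \cite{ChengChen} and the value of probing under bilinear observations \cite{MZ}. We know of no earlier result that gives the optimal order of the trade-off between relative perception noise, instability and sampling rate over all protocols.

We determine this order. The idea is that a follower can make its perception quieter by moving closer to its neighbor, so that the twin can search for a quiet place from which to listen. The contributions are the following.
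\begin{enumerate}
\item[(i)] We construct a local protocol that achieves exponential mean-square lag consensus for any noise bound, Lipschitz constants, failure bounds and leader-rooted digraph, once the sampling is fast enough (Theorem~\ref{thm:upper}). The twins know the model and their own agents' states, they share a clock, and input amplitudes are unconstrained.
\item[(ii)] We prove that, for strong noise and a fixed number of pinned agents, its sampling rate is optimal up to a constant factor. The bound holds against all protocols, including centralized ones, in the worst case over the dynamics and the noise (Theorem~\ref{thm:lower}).
\item[(iii)] As the main tool, we give a search rule in $\R^d$ for which the expected sum of the $d$-th powers of the samples stays bounded, however many samples are taken (Lemma~\ref{lem:search}).
\end{enumerate}
The resulting law plays a role similar to that of the data-rate theorem \cite{NairEvans}, with the sampling rate as the scarce resource.

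Several ingredients have precedents. Moving in order to learn goes back to dual control \cite{Feldbaum}. Search with query-dependent noise is studied in \cite{KSJ}, and search with distance-dependent losses in \cite{KSU}. Space-filling curves are a standard device in Lipschitz optimization \cite{StronginSergeyev}. One of our lower bounds uses a change of measure in the manner of \cite{LaiRobbins}.

Section~\ref{sec:prelim} collects the preliminaries. Section~\ref{sec:model} describes the PT-DT interaction and the protocol. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for an identity matrix, $\preceq$ for the semidefinite order, and $\mathbf 1\{\cdot\}$ for an indicator. Throughout, $d=2n$.

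\section{Preliminaries and Lag Consensus}\label{sec:prelim}
\subsection{Graph Theory}
The network is a digraph on $\{0,1,\dots,N\}$, where node $0$ is the leader. The set $\mathcal N_i$ contains the agents that follower $i$ perceives. Follower $i$ is \emph{pinned} if $0\in\mathcal N_i$, and $\ell$ is the number of pinned followers.

\begin{assumption}[Network Topology]\label{as:graph}
The digraph has a directed spanning tree rooted at the leader.
\end{assumption}

We fix one such tree. Each follower $i$ then has a parent in $\mathcal N_i$ and a depth.

\subsection{Second-order Multi-Agent Networks}
The agents obey
\begin{equation}\label{eq:plant}
\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i)+u_i,
\end{equation}
with $x_i,v_i,u_i\in\R^n$ and $u_0=0$. A follower knows its neighbors only through perception, so we regard all coupling terms as part of $u_i$.

\begin{assumption}[Lipschitz Condition]\label{as:lip}
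For a given $\lambda>0$ and all $x,x',v,v'\in\R^n$,
\[
\|f(x,v)-f(x',v')\|\le\lambda^2\|x-x'\|+\lambda\|v-v'\|.
\]
\end{assumption}

If $f$ has Lipschitz constants $\rho_1$ in position and $\rho_2$ in velocity, any positive $\lambda\ge\max\{\sqrt{\rho_1},\rho_2\}$ will do.

\subsection{Lag Consensus in Scaled Coordinates}
Fix a lag $\tau\ge0$. For followers put $\xi_i=(\lambda x_i,v_i)\in\R^d$, and for the leader put
\[
\xi_0(t)=\big(\lambda x_0(t-\tau),\,v_0(t-\tau)\big).
\]
Lag consensus means $\xi_i-\xi_0\to0$. With $F(\lambda x,v)=(\lambda v,f(x,v))$, every agent satisfies $\dot\xi_i=F(\xi_i)+(0,u_i)$. The field $F$ has Lipschitz constant at most $\sqrt3\lambda\le2\lambda$. By Gronwall's inequality, its flow $\Phi_t$ satisfies, for all real $t$,
\begin{align}
\|\Phi_t\xi-\Phi_t\xi'\|&\le e^{2\lambda|t|}\|\xi-\xi'\|,\label{eq:flow1}\\
\|\Phi_t\xi-\Phi_t\xi'-(\xi-\xi')\|&\le(e^{2\lambda|t|}-1)\|\xi-\xi'\|.\label{eq:flow2}
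\end{align}

\subsection{A Space-Filling Curve}
There is a surjection $[0,1]\to[0,1]^d$ that is H\"older continuous with exponent $1/d$ \cite{Milne}. Rescale it and join its two ends to the origin by segments. This gives a $1/d$-H\"older curve $\Gamma$ on $[1,2^d]$ that covers the unit ball and vanishes at both ends. Extend it to $[0,\infty)$ by $\Gamma(2^dz)=2\Gamma(z)$ and $\Gamma(0)=0$.

On each block $[2^{jd},2^{(j+1)d}]$, $j\in\mathbb Z$, the curve has the same H\"older constant, vanishes at both ends, and covers the ball of radius $2^j$. Two properties follow.
\begin{enumerate}
\item[(P1)] There is $H=H(d)$ with $\|\Gamma(z)-\Gamma(z')\|^d\le H|z-z'|$ for all $z,z'\ge0$.
\item[(P2)] If $\eta\in\R^d$, $y>0$ and $y\ge\|\eta\|^d$, then $\Gamma(z)=\eta$ for some $z\in(y,4^dy]$.
\end{enumerate}
In (P2) we take the first block that lies strictly to the right of $y$, and the smallest preimage of $\eta$ in it. This choice is Borel in $(y,\eta)$.

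\section{Lag Consensus under Sampled Perception and Input Failures in PT-DT Networks}\label{sec:model}
\subsection{PT-DT Interaction in CPS: Stochastic Perception}
For $j\in\mathcal N_i$, the accumulated relative perception $y_{ij}$ satisfies
\begin{equation}\label{eq:perception}
\der y_{ij}=(\xi_j-\xi_i)\,\der t+G_{ij}(t)\,\der W .
\end{equation}
Here $W$ is a standard Wiener process of any finite dimension with respect to a filtration $\{\mathcal F_t\}$.

\begin{assumption}[Admissible Noise]\label{as:noise}
Each $G_{ij}$ is progressively measurable, and for a given $\sigma>0$,
\[
\|G_{ij}(t)\|_F\le\sigma\|\xi_j(t)-\xi_i(t)\|.
\]
\end{assumption}

The protocol knows $\sigma$ but not $G_{ij}$. This is the growth bound of \cite{LWZ}, extended to intensities that may depend on time and on the past, with arbitrary correlation between links. The perception law of \cite{ZLMN} is the case of a scalar $W$, $G_{i0}=0$, and
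\[
G_{ij}=\sigma_{ij}\big(\beta_1\lambda(x_j-x_i),\ \beta_2(v_j-v_i)\big).
\]
It is admissible with $\sigma=\max\{|\beta_1|,|\beta_2|\}\max\sigma_{ij}$, for every $\lambda$.

If the form of $G_{ij}$ were known, the size of the noise could serve as a measurement. Under Assumption~\ref{as:noise} the evidence is one-sided: loud noise indicates that the neighbor is far away, but the noise may be quiet at any distance.

\subsection{PT-DT Interaction in CPS: Input Failures and Sampling}
Let $0=t_0<s_0\le t_1<s_1\le\cdots$ be a deterministic schedule common to all agents. The intervals $[t_k,s_k]$ are \emph{active}. On $(s_k,t_{k+1})$ all inputs vanish and nothing is perceived. Unlike \cite{ZLMN}, we retain no noise-free coupling during failures.

\begin{assumption}[Input Failures]\label{as:fail}
For given $0<\theta\le\delta$, we have $s_k-t_k\ge\theta$ and $t_{k+1}-t_k\le\delta$ for all $k$.
\end{assumption}

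The Lipschitz rate per unit of guaranteed active time is
\begin{equation}\label{eq:Lambda}
\Lambda=\lambda\delta/\theta .
\end{equation}

For a sampling period $h>0$, a \emph{window} is an interval $I=[t_k+(r-1)h,\,t_k+rh]\subset[t_k,s_k]$ with $r\ge1$ an integer. At the end of $I$, twin $i$ receives the \emph{samples}
\[
Y_{ij}(I)=\frac1h\int_I\der y_{ij},\qquad j\in\mathcal N_i .
\]

\subsection{PT-DT Interaction in CPS: Problem Definition}
\begin{definition}[Protocols]
A \emph{protocol of period $h$} specifies each $u_i(t)$ on the active intervals as a Borel function, locally integrable in $t$, of the time, the followers' initial states, all samples delivered so far, and an independent random seed. It may depend on $f$, the graph and the schedule. It is \emph{local} if $u_i$ uses no initial state or sample of another follower.
\end{definition}

A twin that knows $f$, $\xi_i(0)$ and its past inputs also knows $\xi_i(t)$. The noise reaches the agents only through the samples. Hence \emph{the states of all agents on a window are determined at the left end of that window}.

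\begin{definition}[Resilience]
A protocol is \emph{resilient} if $\E\|\xi_i(t)-\xi_0(t)\|^2\to0$ for every follower $i$, all initial states, and every admissible noise.
\end{definition}

\begin{problem}\label{prob}
Fix the graph and $n,\lambda,\sigma,\theta,\delta$. Let $h_*$ be the supremum of the periods for which a resilient protocol exists for every $f$ and every schedule satisfying Assumptions~\ref{as:lip} and~\ref{as:fail}. Decide whether such periods exist, and find the order of $1/h_*$.
\end{problem}

\subsection{Resilient Control Synthesis: A Probing Protocol}\label{sec:protocol}
Let $\varepsilon=\varepsilon(d)\in(0,1]$ be the constant of Lemma~\ref{lem:search} below. Put $L_n=36\,(4^{d+1}/\varepsilon)^{1/n}$ and
\begin{equation}\label{eq:m}
S=\max\{1,\sigma/\sqrt h\},\qquad m=\big\lceil(L_nS^2)^{n/(n+1)}\big\rceil .
\end{equation}

\emph{1) Timing.} In each active interval, pair the windows from the left. Each complete pair is a \emph{slot}. A slot that is cut short by a failure is not counted and is repeated, so failures need not be foreseen. Group the slots into \emph{epochs} of $m$ consecutive slots. Epoch $q$ is $[T_q,T_{q+1}]$, where $T_0=0$ and $T_{q+1}$ is the end of its last slot. A follower \emph{listens} in epoch $q$ if its depth has the parity of $q$, and \emph{holds} otherwise.

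\emph{2) Twin state.} Twin $i$ keeps a state $\hat\xi_i$ with $\hat\xi_i(0)=\xi_i(0)$, which follows the flow $\Phi$ within each epoch. We set $\hat\xi_0=\xi_0$.

\emph{3) Steering.} In slot $k\in\{1,\dots,m\}$ of epoch $q$, follower $i$ uses the reference
\begin{equation}\label{eq:ref}
r(t)=(\lambda x^r,v^r)(t)=\Phi_{t-T_q}\big(\hat\xi_i(T_q)+\Gamma(\phi_k)\big).
\end{equation}
A holding follower takes $\phi_k=0$. In the first window of the slot the input is
\begin{equation}\label{eq:steer}
u_i=f(x^r,v^r)-f(x_i,v_i)+\ddot p .
\end{equation}
Here $p$ is the cubic polynomial for which $(p,\dot p)$ equals $(x_i-x^r,v_i-v^r)$ at the start of the window and $0$ at its end. Thus $x_i-x^r=p$ on this window. In the second window, denoted $I_k$, the input is zero and $\xi_i=r$.

\emph{4) Search.} A listening follower $i$ with parent $j$ uses only the samples $Y_k=Y_{ij}(I_k)$. It normalizes them as
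\begin{equation}\label{eq:Z}
Z_k=S^{-1}e^{-2\lambda(\max I_k-T_q)}\,Y_k .
\end{equation}
It starts each epoch with $\phi_1=0$ and the density $\mu_1\equiv1$ on $[0,\infty)$. With $b_k=\|Z_k\|^d$, it defines $\phi_{k+1}\ge\phi_k$ and $\mu_{k+1}$ by
\begin{gather}
\int_{\phi_k}^{\phi_{k+1}}\mu_k(z)\,\der z=\varepsilon b_k,\label{eq:front}\\
\mu_{k+1}(z)=\mu_k(z)+\frac\varepsilon4\min\Big\{1,\frac{b_k^2}{(z-\phi_k)^2}\Big\}\label{eq:density}
\end{gather}
for $z>\phi_k$, and $\mu_{k+1}(z)=\mu_k(z)$ for $z\le\phi_k$.

\emph{5) Update.} Call the epoch \emph{short} if $T_{q+1}-T_q\le1/(10\lambda)$. At the end of a short epoch, a listening follower adds to $\hat\xi_i$ the vector
\begin{equation}\label{eq:update}
\frac1m\sum_{k=1}^m\Big(Y_k+\frac1h\int_{I_k}(\xi_i-\hat\xi_i)\,\der t\Big).
\end{equation}
There are no other jumps of $\hat\xi_i$.

This protocol is local and deterministic. About the graph, each twin needs to know only its parent and the parity of its depth.

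\begin{remark}
By \eqref{eq:front}, a loud sample pushes the probe along the curve. Near the parent the samples are small, so the probe slows down. An unusually large sample could still carry it past the parent, and this risk recurs at every scale of the approach. Rule \eqref{eq:density} puts half of the consumed mass back in front of the probe. Each near miss therefore makes the next jump harder, and the total risk becomes summable. This is why no logarithmic factor appears below.
\end{remark}

\section{Main Results: Stability and Optimality}\label{sec:main}
Our negative results use the \emph{test system}
\begin{equation}\label{eq:test}
f(x,v)=-\lambda^2x+\lambda v,\quad t_k=k\delta,\quad s_k=k\delta+\theta ,
\end{equation}
which satisfies Assumptions~\ref{as:lip} and~\ref{as:fail}. Its flow is linear, say $\Phi_t=e^{At}$. The form $\|\lambda x\|^2-\lambda x^\top v+\|v\|^2$ lies between $\frac12\|\xi\|^2$ and $\frac32\|\xi\|^2$, and its derivative along the flow is $\lambda$ times itself. Therefore
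\begin{equation}\label{eq:growth}
\tfrac13e^{\lambda t}\|\zeta\|^2\le\|e^{At}\zeta\|^2\le3e^{\lambda t}\|\zeta\|^2,\qquad\zeta\in\R^d .
\end{equation}
Let $\alpha(t)$ be the active time in $[0,t]$. When $T$ is a multiple of $\delta$, we have $\alpha(T)=\lambda T/\Lambda$.

\subsection{The Noise Threshold of Linear Protocols}
For comparison, we first record the form that the familiar linear threshold (cf.\ \cite{LWZ,DPRZ}) takes under the perception law of \cite{ZLMN}. Call a local protocol \emph{linear} if each $u_i(t)$ is affine in the samples of twin $i$, with locally integrable coefficients that depend only on $t$ and $\xi_i(0)$.

\begin{proposition}\label{prop:linear}
Consider the test system with a scalar $W$, $G_{i0}=0$, and $G_{ij}=\sigma(\xi_j-\xi_i)$ for $j\ne0$. Suppose that some follower is not pinned and that $\Lambda\sigma^2>1$. Then no linear local protocol, of any period, achieves mean-square lag consensus from all initial states.
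\end{proposition}

\begin{proof}
By induction over the windows, all states and samples are square integrable. For $T$ a multiple of $\delta$, put
\[
\mathcal Z=\exp\Big(-\frac1\sigma\int_0^T\dot\alpha\,\der W-\frac{\alpha(T)}{2\sigma^2}\Big).
\]
Then $\E\mathcal Z=1$ and $\E\mathcal Z^2=e^{\alpha(T)/\sigma^2}$. Under the measure with density $\mathcal Z$, the increment $\der t+\sigma\der W$ is centered on the active intervals. Hence $\E[\mathcal ZY]=0$ for every sample $Y$ that an unpinned follower $i$ receives by time $T$. By linearity, $\E[\mathcal Z\xi_i(T)]$ is the state $\bar\xi$ that $i$ reaches when all its samples vanish. This state does not depend on the leader. The Cauchy--Schwarz inequality gives
\[
\E\|\xi_i(T)-\xi_0(T)\|^2\ge e^{-\lambda T/(\Lambda\sigma^2)}\|\bar\xi-e^{AT}\xi_0(0)\|^2 .
\]
Add these bounds for $\xi_0(0)=\zeta$ and $\xi_0(0)=-\zeta$, where $\zeta\ne0$. By \eqref{eq:growth}, the sum tends to infinity.
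\end{proof}

\subsection{Mean-Square Stability for Every Noise Bound}
The analysis of the probing protocol rests on the following property of the search rule.

\begin{lemma}[Search Lemma]\label{lem:search}
There is $\varepsilon=\varepsilon(d)\in(0,1]$ with the following property. Let $I_1,\dots,I_m$ be successive non-overlapping intervals after a time $T$, and let $\eta\in\R^d$ be $\mathcal F_T$-measurable. Run \eqref{eq:front}--\eqref{eq:density} on vectors
\[
Z_k=a_k+\int_{I_k}\Sigma\,\der W,
\]
where $a_k$ is known at the left end of $I_k$ and $\Sigma$ is progressively measurable. Suppose that, with $D_k=\|\eta-\Gamma(\phi_k)\|$,
\begin{equation}\label{eq:hyp}
\|a_k\|\le D_k,\qquad\int_{I_k}\|\Sigma\|_F^2\,\der t\le D_k^2 .
\end{equation}
Then, with expectations conditional on $\mathcal F_T$,
\begin{equation}\label{eq:search}
\frac\varepsilon2\,\E\sum_{k=1}^m\|Z_k\|^d\le\E\phi_{m+1}\le2\cdot4^d\|\eta\|^d .
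\end{equation}
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

The bound does not depend on $m$, and the rule needs no prior bound on $\|\eta\|$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:graph}--\ref{as:fail} hold. There is a constant $C_n$, depending only on $n$, such that if $2h\le\theta$ and
\begin{equation}\label{eq:upper}
1/h\ \ge\ C_n\,\Lambda\max\{1,\Lambda\sigma^2\}^n,
\end{equation}
then the protocol of Section~\ref{sec:protocol} is resilient. More precisely, for all $i$ and $t\ge0$,
\begin{equation}\label{eq:decay}
\E\|\xi_i(t)-\xi_0(t)\|^2\le Ke^{-2\lambda t}\max_j\|\xi_j(0)-\xi_0(0)\|^2,
\end{equation}
where $K$ depends only on $n,\lambda,\sigma,\theta,\delta,h$ and the depth of the tree.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
Condition \eqref{eq:upper} involves neither the graph nor the lag, and it can always be met by decreasing $h$. For the perception law of \cite{ZLMN}, $\sigma$ does not depend on $\lambda$. Any convergence rate can then be obtained by choosing $\lambda$ large.
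\end{remark}

\subsection{Optimality of the Sampling Rate}
\begin{theorem}\label{thm:lower}
There is $c_n>0$, depending only on $n$, with the following property. Consider the test system \eqref{eq:test} on a digraph with $\ell\ge1$ pinned followers. Suppose that $\Lambda\sigma^2>4\ell$ and
\begin{equation}\label{eq:lower}
1/h\ <\ c_n\,\ell^{-n-1}\Lambda(\Lambda\sigma^2)^n .
\end{equation}
Fix any protocol of period $h$, any initial states of the followers, and any follower $i$. Then there are an admissible noise and an initial state of the leader for which
\[
\limsup_{t\to\infty}\E\|\xi_i(t)-\xi_0(t)\|=\infty .
\]
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

Since $C_n\ge2$, the two theorems give the following answer to Problem~\ref{prob}.

\begin{corollary}[Sampling Law]\label{cor}
Under Assumption~\ref{as:graph}, $h_*$ is always positive. If $\Lambda\sigma^2>4\ell$ and $\theta\Lambda(\Lambda\sigma^2)^n\ge1$, then
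\[
c_n\ell^{-n-1}\Lambda(\Lambda\sigma^2)^n\le 1/h_*\le C_n\Lambda(\Lambda\sigma^2)^n .
\]
\end{corollary}

\begin{remark}
The exponent has an informal explanation. A twin can take about $m=1/(h\Lambda)$ samples before its error grows by a constant factor. With $m$ probes in $\R^{2n}$, it can shrink its distance to the parent by the factor $m^{-1/(2n)}$. This replaces $\sigma^2$ by $\sigma^2m^{-1/n}$. Inserting the reduced value into the linear condition $\Lambda\sigma^2\le1$ gives $m\ge(\Lambda\sigma^2)^n$.
\end{remark}

\begin{remark}
The lower bound is a worst-case statement, and its proof places noise on the leader's links. A particular $f$, or a known noise law such as that of \cite{ZLMN}, may allow slower sampling. We have not optimized the constants or the dependence on $\ell$. The steering input \eqref{eq:steer} is of order $h^{-2}$ times the error, so Theorem~\ref{thm:upper} does not cover saturating actuators.
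\end{remark}

\section{Illustrative Examples}\label{sec:examples}
The examples below evaluate the bounds analytically; no simulations are used.

\begin{example}[Pendulum agents]
One network in \cite{ZLMN} has $f(x,v)=-\sin x-0.15v-0.2$, one pinned agent, $\theta=0.3$ and $\delta=1$. Take $n=1$ and $\lambda=1$, so that $\Lambda=10/3$. By Proposition~\ref{prop:linear}, this Lipschitz class contains a plant that defeats every linear local protocol once $\sigma^2>0.3$. Theorem~\ref{thm:upper} handles the whole class for every $\sigma$. Appendix~C gives $c_1=1/16$, so for $\sigma^2>1.2$ we obtain
\[
\tfrac{25}{36}\,\sigma^2\le1/h_*\le\tfrac{100}{9}\,C_1\sigma^2 ,
\]
whatever the number of followers.
\end{example}

\begin{example}[Three-dimensional agents]
Let $n=3$, as for the Chua agents of \cite{ZLMN}, and fix $\ell$. In the range of Corollary~\ref{cor}, the worst-case rate is of order $\Lambda^4\sigma^6$. Doubling $\sigma$ multiplies both bounds by $64$, and halving $\theta/\delta$ multiplies them by $16$. Faster sampling therefore offsets noise far more slowly in space than on a line.
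\end{example}

\section{Conclusion}\label{sec:conclusion}
We showed that relative-state-dependent Brownian noise imposes no threshold on mean-square lag consensus when the twins know the model and their own agents' states and may probe freely. The limit lies in the sampling rate. For strong noise and a fixed number of pinned agents, its worst-case order is $\Lambda(\Lambda\sigma^2)^n$, and a local protocol attains this order on every leader-rooted digraph. Open questions include the sharp dependence on $\ell$ and the effects of model error, input saturation and collision constraints.

\appendix
\subsection{Proof of Lemma~\ref{lem:search}}
All expectations are conditional on $\mathcal F_T$, and $\E_k$ denotes conditional expectation at the left end of $I_k$. If $\eta=0$, induction gives $D_k=0$, $Z_k=0$ and $\phi_{k+1}=0$ for all $k$. So assume $\eta\ne0$.

\emph{Step 1: mass balance.} Since $\int_0^\infty\min\{1,b^2/x^2\}\der x=2b$, step $k$ adds mass $\varepsilon b_k/2$ to the density. Summing \eqref{eq:front} and using $\mu_k\le\mu_{m+1}$, we get
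\[
\varepsilon\sum_{k=1}^mb_k\le\int_0^{\phi_{m+1}}\mu_{m+1}\,\der z\le\phi_{m+1}+\frac\varepsilon2\sum_{k=1}^mb_k .
\]
This proves the first inequality in \eqref{eq:search}.

\emph{Step 2: a moment comparison.} Write $M_k=Z_k-a_k$ and $\langle M_k\rangle=\int_{I_k}\|\Sigma\|_F^2\der t$. For $p\ge2$, the Burkholder--Davis--Gundy and Doob inequalities \cite{RevuzYor} state that $\E_k\|M_k\|^p$ and $\E_k\langle M_k\rangle^{p/2}$ bound each other up to factors depending only on $p$ and $d$. Jensen's inequality gives $\|a_k\|^p\le\E_k\|Z_k\|^p$, and hence $\E_k\|M_k\|^p\le2^p\E_k\|Z_k\|^p$. It follows that $\E_k\|Z_k\|^p$ and $\E_kR_k^p$ bound each other in the same way, where
\[
R_k^2=\|a_k\|^2+\langle M_k\rangle\le2D_k^2 .
\]
Taking $p=4d$ and then $p=2d$, we obtain
\[
\E_kb_k^4\le C\,\E_kR_k^{4d}\le C(2D_k^2)^d\,\E_kR_k^{2d}\le C'D_k^{2d}\,\E_kb_k^2,
\]
with $C,C'$ depending only on $d$.

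Let $z>\phi_k$ be known at the left end of $I_k$ and satisfy $\Gamma(z)=\eta$. Put $U_k=b_k/(z-\phi_k)$. By (P1), $D_k^d\le H(z-\phi_k)$. Therefore $\E_kU_k^4\le B\,\E_kU_k^2<\infty$, where $B=\max\{1,C'H^2\}$. For every $u\ge0$,
\[
u^2\le2B\min\{1,u^2\}+u^4/(2B).
\]
Hence $\E_kU_k^2\le4B\,\E_k\min\{1,U_k^2\}$, and so
\begin{equation}\label{eq:moment}
\E_kU_k^4\le4B^2\,\E_k\min\{1,U_k^2\}.
\end{equation}
We now define $\varepsilon$ by $32B^2\varepsilon^3=\frac12\,4^{-d}$.

\emph{Step 3: the cost of crossing a preimage of $\eta$.} Keep $z$ as in Step 2. The density $\mu_k$ is at least $1$, and it is nonincreasing on $(\phi_k,\infty)$ because $\phi_1\le\dots\le\phi_k$. Suppose that step $k$ crosses $z$, meaning that $\phi_k<z\le\phi_{k+1}$. Then \eqref{eq:front} gives $\varepsilon b_k\ge(z-\phi_k)\mu_k(z)$. Thus $\varepsilon U_k\ge\mu_k(z)\ge1$, and
\[
\phi_{k+1}\le\phi_k+(z-\phi_k)\varepsilon U_k\le z\,\varepsilon U_k\le\frac{z\,(\varepsilon U_k)^4}{\mu_k(z)^2}.
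\]
By \eqref{eq:density}, $\mu_{k+1}(z)-\mu_k(z)=\frac\varepsilon4\min\{1,U_k^2\}$. In particular, $\mu_{k+1}(z)\le2\mu_k(z)$. Together with \eqref{eq:moment}, this gives
\begin{align*}
&\E_k\big[\phi_{k+1}\mathbf 1\{\phi_{k+1}\ge z\}\big]\\
&\qquad\le16B^2\varepsilon^3z\,\E_k\frac{\mu_{k+1}(z)-\mu_k(z)}{\mu_k(z)^2}\\
&\qquad\le\frac{z}{2\cdot4^d}\,\E_k\Big[\frac1{\mu_k(z)}-\frac1{\mu_{k+1}(z)}\Big].
\end{align*}
Now suppose that $z$ is selected at a stopping index and lies ahead of the probe at that moment. Let $X(z)=\phi_{k+1}$ if a later step $k\le m$ crosses $z$, and $X(z)=0$ otherwise. Sum the last display over the later steps with $\phi_k<z$. The differences telescope to at most $1$, so
\begin{equation}\label{eq:cross}
\E X(z)\le\E z/(2\cdot4^d).
\end{equation}
The same bound holds when $z$ is selected only on an event known at the stopping index, with $z=X(z)=0$ off that event.

\emph{Step 4: iteration.} Let $z_1$ be given by (P2) with $y=\|\eta\|^d$. If $z_l$ is crossed, select $z_{l+1}$ at that step by (P2) with $y=X(z_l)$. This is allowed because $X(z_l)\ge z_l>\|\eta\|^d$. Otherwise set $z_{l+1}=z_{l+2}=\dots=0$. In both cases $z_{l+1}\le4^dX(z_l)$, so \eqref{eq:cross} gives $\E z_{l+1}\le\frac12\E z_l$.

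Each step crosses at most one of the selected points. Hence there is a last nonzero $z_l$, and it exceeds $\phi_{m+1}$. Therefore
\[
\E\phi_{m+1}\le\sum_l\E z_l\le2z_1\le2\cdot4^d\|\eta\|^d,
\]
which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $C_n=(320L_n)^{n+1}$. Put $y=1/(h\Lambda)$ and $\chi=\max\{1,\Lambda\sigma^2\}$. By \eqref{eq:upper}, $y\ge C_n\chi^n\ge1$, so $S^2\le\chi y$. Then \eqref{eq:m} gives
\begin{equation}\label{eq:mh}
mh\Lambda=m/y\le2L_n(\chi^n/y)^{1/(n+1)}\le1/160 .
\end{equation}
Below, $K$ denotes constants with the dependence allowed in the theorem.

\emph{Step 1: the lemma applies.} Let $i$ listen in epoch $q$, and let $j$ be its parent. Then $j$ holds or is the leader, so $\xi_j=\hat\xi_j$ on every $I_k$. Put $\eta=\hat\xi_j(T_q)-\hat\xi_i(T_q)$. By \eqref{eq:flow1} and \eqref{eq:ref}, for $t\in I_k$,
\[
\|\xi_j(t)-\xi_i(t)\|\le e^{2\lambda(\max I_k-T_q)}\|\eta-\Gamma(\phi_k)\| .
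\]
The drift part of $Z_k$ in \eqref{eq:Z} is known at the left end of $I_k$ and has norm at most $D_k/S\le D_k$. The martingale part has total quadratic variation at most $\sigma^2D_k^2/(hS^2)\le D_k^2$. Thus \eqref{eq:hyp} holds, whether or not the epoch is short. Conditionally on $\mathcal F_{T_q}$, Lemma~\ref{lem:search}, (P1), and the inequalities of H\"older and Jensen give
\begin{align}
\E\sum_{k=1}^m\|Z_k\|^2&\le\frac{L_n}{36}\,m^{1-1/n}\|\eta\|^2,\label{eq:energy}\\
\E\|\Gamma(\phi_k)\|^2&\le(2\cdot4^dH)^{1/n}\|\eta\|^2 .\label{eq:probe}
\end{align}

\emph{Step 2: a short epoch halves the distance to the parent.} Suppose that the epoch is short, and keep conditioning on $\mathcal F_{T_q}$. Let $\eta'$ be the value of $\hat\xi_j-\hat\xi_i$ just before the update. It is $\mathcal F_{T_q}$-measurable. The vector \eqref{eq:update} equals
\[
\frac1{mh}\sum_{k=1}^m\int_{I_k}(\hat\xi_j-\hat\xi_i)\,\der t+\frac1m\sum_{k=1}^m\nu_k,
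\]
where $\nu_k=h^{-1}\int_{I_k}G_{ij}\der W$. By \eqref{eq:flow2}, applied backward in time, the first term differs from $\eta'$ by at most $(e^{1/5}-1)\|\eta'\|\le\|\eta'\|/4$.

The $\nu_k$ are martingale differences with $\E\|\nu_k\|^2\le\E\|Y_k\|^2$. Moreover, $\|Y_k\|\le e^{1/5}S\|Z_k\|$ and $\|\eta\|\le e^{1/5}\|\eta'\|$. By \eqref{eq:energy}, \eqref{eq:m} and $e^{4/5}<9/4$,
\[
\E\Big\|\frac1m\sum_{k=1}^m\nu_k\Big\|^2\le\frac{e^{4/5}L_nS^2}{36\,m^{1+1/n}}\|\eta'\|^2\le\frac{\|\eta'\|^2}{16}.
\]
Hence, after the update, the conditional root mean square of $\hat\xi_j-\hat\xi_i$ is at most $\|\eta'\|/2$.

Drop the conditioning and set $e_i(t)=(\E\|\hat\xi_i(t)-\xi_0(t)\|^2)^{1/2}$. The parent's twin state does not jump at an update time $T$ of $i$. The triangle inequality therefore gives
\begin{equation}\label{eq:jump}
e_i(T)\le\tfrac12e_i(T^-)+\tfrac32e_j(T).
\end{equation}
Between updates, $e_i$ grows at rate at most $2\lambda$ by \eqref{eq:flow1}.

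\emph{Step 3: updates are frequent.} A time interval of length $\Delta$ contains at least $\Delta/\delta-2$ whole cycles $[t_k,t_{k+1}]$. Each cycle has at least $\lfloor\theta/(2h)\rfloor\ge\theta/(4h)$ slots. By \eqref{eq:mh}, the interval thus contains at least
\[
\frac{\theta\Delta}{8mh\delta}-K=\frac{\lambda\Delta}{8mh\Lambda}-K\ge20\lambda\Delta-K
\]
whole epochs of each parity. At most $10\lambda\Delta$ of them are not short. So every follower updates at least $10\lambda\Delta-K$ times in the interval.

Since $2^{-10\lambda\Delta}e^{2\lambda\Delta}\le e^{-4\lambda\Delta}$, iterating \eqref{eq:jump} yields
\[
e_i(t)\le Ke^{-4\lambda t}e_i(0)+K\sum_{q:\,T_q\le t}e^{-4\lambda(t-T_q)}e_j(T_q).
\]
The times $T_q$ are at least $2h$ apart, and $e_0\equiv0$. Induction on the depth gives
\begin{equation}\label{eq:twin}
e_i(t)\le Ke^{-\lambda t}\max_{j}e_j(0).
\end{equation}

\emph{Step 4: the physical agents.} Consecutive slots end at most $\delta+2h\le2\delta$ apart, so an epoch lasts at most $2m\delta$. By \eqref{eq:flow1}, \eqref{eq:probe} and \eqref{eq:twin}, every reference \eqref{eq:ref} satisfies, throughout its epoch,
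\begin{equation}\label{eq:refbound}
(\E\|r(t)-\xi_0(t)\|^2)^{1/2}\le Ke^{-\lambda t}\max_je_j(0).
\end{equation}
Given $t$, let $t'\le t$ be the end of the last completed slot, or $0$ if there is none. Let $r$ be the reference of the next slot. At time $t'$ the agent is on the previous reference or at its initial state, so $\xi_i(t')$ obeys the same bound as \eqref{eq:refbound}.

On $[t',t]$ the agent steers toward $r$ at most twice and otherwise follows the flow. While it steers, $\xi_i-r=(\lambda p,\dot p)$ depends linearly on its value at the start of the window, with coefficients bounded in terms of $\lambda h$. Since $t-t'\le2\delta$, it follows that
\[
\|\xi_i(t)-r(t)\|\le K\|\xi_i(t')-r(t')\|.
\]
Combining this with \eqref{eq:refbound} proves \eqref{eq:decay}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
We put no noise on links between followers. Each pinned follower $j$ receives its own Wiener process $W_j$ on its link from the leader, and these processes are independent. The \emph{record} at time $t$ consists of the random seed and the samples delivered on the $\ell$ leader links by time $t$. By induction over the windows, all other samples and all follower states are functions of the record. These functions do not depend on $\zeta=\xi_0(0)$. Below, $T$ ranges over the multiples of $\delta$, so there are at most $\lambda T/(h\Lambda)$ windows in $[0,T]$.

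\medskip
\emph{Case $n=1$.} Take $c_1=1/16$. We construct a noise that often cancels the sample exactly. For a window $I$ and a pinned follower $j$, put $g=\xi_0-\xi_j$ and $\bar g=\int_Ig\,\der t$. Both are known at the left end of $I$. If $\bar g=0$, use no noise. Otherwise use
\[
G_{j0}\,\der W=\sigma\|g(t)\|\,\frac{\bar g}{\|\bar g\|}\,\der W_j
\]
with a scalar $W_j$, until the integral of $\sigma\|g\|\der W_j$ from the left end of $I$ reaches $-\|\bar g\|$. After that, use no noise for the rest of the window. This noise is admissible, and the sample is zero whenever the level is reached.

Over the whole window, the unstopped integral has variance $\sigma^2\int_I\|g\|^2\der t\ge\sigma^2\|\bar g\|^2/h$. Put $x=\sqrt h/\sigma$, and let $\mathsf N$ be standard normal with density $\varphi$. By the reflection principle, the level is reached with conditional probability at least
\[
\mathbb P(|\mathsf N|\ge x)\ge e^{-2\max\{x,x^2\}}.
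\]
For $x\le1$, this inequality follows from $\mathbb P(|\mathsf N|\ge x)\ge1-0.8x$. For $x\ge1$, it follows from $\mathbb P(|\mathsf N|\ge x)\ge\varphi(x)/x$.

Hence, given the seed, all leader samples up to time $T$ vanish with probability at least $e^{-\beta\lambda T}$, where
\[
\beta=2\ell\max\Big\{\frac1{\Lambda\sigma\sqrt h},\ \frac1{\Lambda\sigma^2}\Big\}<\frac12
\]
by the hypotheses. On this event $\xi_i(T)$ is a function of the seed alone. The expected errors for the leader states $\zeta\ne0$ and $-\zeta$ therefore sum to at least $2e^{-\beta\lambda T}\|e^{AT}\zeta\|$. By \eqref{eq:growth} this tends to infinity, so one of the two expected errors is unbounded.

\medskip
\emph{Case $n\ge2$.} Put $\kappa=\Lambda/2$ and
\[
\gamma(t)^2=\frac{3\ell d}{\kappa}\,e^{\lambda t-\kappa\alpha(t)},
\]
so that $\gamma(T)=\gamma(0)e^{\lambda T/4}$. With $d$-dimensional $W_j$, use the admissible noise
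\begin{equation}\label{eq:hardnoise}
G_{j0}\,\der W=d^{-1/2}\min\{\sigma\|\xi_0-\xi_j\|,\gamma(t)\}\,\der W_j .
\end{equation}
Let $P_\zeta$ be the resulting law of the record. For comparison, let $Q_\zeta$ be its law under the additive noise $d^{-1/2}\gamma(t)\der W_j$. Let $Q$ be the joint law in which $\zeta$ is standard Gaussian and the record has law $Q_\zeta$. For each follower $j$, put
\[
V_j(t)=\sigma\big(\xi_0(t)-\xi_j(t)\big)/\gamma(t).
\]

\emph{Step 1: under $Q$, no follower often comes close to the leader.} Follower states are functions of the earlier record. Apart from the seed, the record thus carries the same information as the variables
\[
\int_I\big(e^{As}\zeta\,\der s+d^{-1/2}\gamma(s)\,\der W_j\big),
\]
indexed by the pinned followers and the completed windows. Given the record at time $t$, the vector $\zeta$ is therefore Gaussian with precision matrix
\[
J=\mathrm{Id}+\ell d\sum_I\frac{(\int_Ie^{As}\der s)^\top(\int_Ie^{As}\der s)}{\int_I\gamma^2\,\der s}.
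\]
The Cauchy--Schwarz inequality and \eqref{eq:growth} give
\[
J\preceq\Big(1+3\ell d\int_0^t\frac{e^{\lambda s}}{\gamma(s)^2}\,\der\alpha(s)\Big)\mathrm{Id}=e^{\kappa\alpha(t)}\,\mathrm{Id}.
\]
By \eqref{eq:growth} again, $V_j(t)$ is conditionally Gaussian with covariance at least $\Lambda\sigma^2/(18\ell d)$ times the identity. Under $Q$ it thus has a density bounded by
\begin{equation}\label{eq:pbar}
\bar p=\Big(\frac{9\ell d}{\pi\Lambda\sigma^2}\Big)^n .
\end{equation}

\emph{Step 2: the two laws are close.} Fix $\zeta$ and the record at the left end of a window $I$. Under either law, the $\ell$ new samples are independent Gaussian vectors with scalar covariance matrices, and their means are the same under both laws. For follower $j$, the ratio of the variance under $Q_\zeta$ to that under $P_\zeta$ is
\[
\varrho=\Big(\int_Iw\,\min\{1,\|V_j\|^2\}\,\der t\Big)^{-1}\ge1,
\]
where $w=\gamma^2/\int_I\gamma^2\der t$. The Kullback--Leibler divergence of the first Gaussian from the second is $n(\varrho-1-\log\varrho)\le n(\varrho-1)$. By Jensen's inequality,
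\[
\varrho-1\le\int_Iw\,\|V_j\|^{-2}\,\mathbf 1\{\|V_j\|\le1\}\,\der t .
\]
Since $d\ge4$, the integral $\omega=\int_{\|z\|\le1}\|z\|^{-2}\der z$ over the unit ball of $\R^d$ is finite. By \eqref{eq:pbar}, $\E_Q(\varrho-1)\le\omega\bar p$.

Let $\mathcal D_T(\zeta)$ be the divergence $\mathrm{KL}(Q_\zeta\|P_\zeta)$ for the record at time $T$. Define $c_n$ by $n\omega(9d/\pi)^nc_n=1/64$. The chain rule and \eqref{eq:lower} give
\begin{equation}\label{eq:KL}
\E_Q\mathcal D_T(\zeta)\le n\omega\bar p\,\ell\,\frac{\lambda T}{h\Lambda}\le\frac{\lambda T}{64}.
\end{equation}

\emph{Step 3: change of measure.} Choose $r_0>0$ so that the ball of radius $r_0$ in $\R^d$ has volume $1/(8\bar p)$. By Step 1, the event $\mathcal A_T=\{\|V_i(T)\|\ge r_0\}$ has $Q$-probability at least $7/8$. By \eqref{eq:KL} and two applications of Markov's inequality, the set
\[
\Omega_T=\{\zeta:\ \mathcal D_T(\zeta)\le\lambda T/16,\ \ Q_\zeta(\mathcal A_T)\ge1/2\}
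\]
has Gaussian measure at least $1/2$. The data-processing inequality gives
\[
\mathcal D_T(\zeta)\ge Q_\zeta(\mathcal A_T)\log\frac1{P_\zeta(\mathcal A_T)}-\log2 .
\]
For $\zeta\in\Omega_T$, it follows that $P_\zeta(\mathcal A_T)\ge\frac14e^{-\lambda T/8}$. Under the noise \eqref{eq:hardnoise}, we then have
\[
\E\|\xi_i(T)-\xi_0(T)\|\ge\frac{r_0\gamma(T)}{\sigma}P_\zeta(\mathcal A_T)\ge\frac{r_0\gamma(0)}{4\sigma}\,e^{\lambda T/8}.
\]
By the reverse Fatou lemma, some $\zeta$ lies in $\Omega_T$ for infinitely many $T$. For this initial state of the leader, the expected error is unbounded. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{WangMa} Y.~Wang and Z.~Ma, ``Lag consensus of the second-order leader-following multi-agent systems with nonlinear dynamics,'' \emph{Neurocomputing}, vol.~171, 2016.

\bibitem{WangPin} Y.~Wang, Z.~Ma, S.~Zheng, and G.~Chen, ``Pinning control of lag-consensus for second-order nonlinear multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol.~47, 2017.

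\bibitem{ZLMN} Z.~Zhang, F.~F. Lizzio, Z.~Ma, and M.~Nagahara, ``Towards lag consensus with noisy digital twins perception in second-order multi-agent cyber-physical systems,'' arXiv:2605.04692, 2026.

\bibitem{NiLi} Y.-H. Ni and X.~Li, ``Consensus seeking in multi-agent systems with multiplicative measurement noises,'' \emph{Syst. Control Lett.}, vol.~62, 2013.

\bibitem{LWZ} T.~Li, F.~Wu, and J.-F. Zhang, ``Multi-agent consensus with relative-state-dependent measurement noises,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{ZLZ} X.~Zong, T.~Li, and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises,'' \emph{Automatica}, vol.~99, 2019.

\bibitem{AKG} M.~Athans, R.~Ku, and S.~Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.

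\bibitem{DPRZ} J.~Ding, Y.~Peres, G.~Ranade, and A.~Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol.~29, 2019.

\bibitem{ChengChen} C.~Cheng and X.~Chen, ``Feedback stabilization for sampled linear systems with control-linear noise,'' arXiv:2609.30438, 2026.

\bibitem{MZ} L.~Maynard-Zhang, S.~Choi, Y.~Sattar, Y.~Jedra, S.~Dean, and M.~Fazel, ``Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations,'' arXiv:2610.33412, 2026.

\bibitem{NairEvans} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\bibitem{Feldbaum} A.~A. Feldbaum, ``Dual control theory, I,'' \emph{Autom. Remote Control}, vol.~21, 1960.

\bibitem{KSJ} Y.~Kaspi, O.~Shayevitz, and T.~Javidi, ``Searching with measurement dependent noise,'' arXiv:1611.08959, 2016.

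\bibitem{KSU} R.~Kleinberg, A.~Slivkins, and E.~Upfal, ``Multi-armed bandits in metric spaces,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2008.

\bibitem{StronginSergeyev} R.~G. Strongin and Ya.~D. Sergeyev, \emph{Global Optimization with Non-Convex Constraints}. Kluwer, 2000.

\bibitem{LaiRobbins} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, 1985.

\bibitem{Milne} S.~C. Milne, ``Peano curves and smoothness of functions,'' \emph{Adv. Math.}, vol.~35, 1980.

\bibitem{RevuzYor} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\end{thebibliography}

\end{document}
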